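\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}
\newcommand{\Aref}[1]{\textup{\textbf{A}\ref{#1}}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\TM}{\mathrm{T}^\star\mathsf{M}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\met}{\mathfrak{g}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\Fh}{\mathrm{F}_h}
\newcommand{\kQ}{\mathrm{Q}}
\newcommand{\kK}{\mathrm{K}}
\newcommand{\kP}{\mathrm{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Leb}{\mathrm{Leb}}
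\newcommand{\dom}{\mathrm{dom}_{\Phi_h}}
\newcommand{\bpi}{\bar{\pi}}

\title{A short proof of reversibility for\\ Barrier Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the theorem of Noble, De Bortoli
and Durmus that numerical Barrier Hamiltonian Monte Carlo (n-BHMC) is reversible
up to momentum reversal. When a move is described by its initial and final
positions, the implicit integrator simply exchanges the two. Its Jacobian is then
computed by one use of the chain rule, and reversibility follows from one global
change of variables. No self-concordance estimate, covering argument or
construction of local solutions is needed. We also point out that the original
proof uses a unit Jacobian condition which its printed assumptions do not imply.
The theorem is false without this condition. We show that it holds whenever the
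solver returns solutions of the implicit scheme, and that it is necessary whenever
the momentum is only partially refreshed.
\end{abstract}

\section{Introduction}

Sampling from a distribution $\pi$ supported on a convex set $\M\subset\R^d$ is a
recurring task in statistics and computational biology. Riemannian Manifold
Hamiltonian Monte Carlo \citep{girolami} adapts its moves to the boundary of $\M$
when its metric is the Hessian of a barrier \citep{kook}. The integrator is then
implicit, and its equations can have several solutions or none. To keep $\pi$
invariant, \citet{noble} add an ``involution checking step'', which leads to their
algorithm n-BHMC. Their main result \citep[Theorem 3]{noble} states that n-BHMC,
with a test on the step-size, is reversible up to momentum reversal.

The original proof is local. It covers the support of a test function by small
balls, controls their radii by self-concordance, and changes variables on each
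piece. Volume preservation is also studied locally, by constructing smooth
branches of the implicit scheme. Here we replace this analysis by two global
observations.
\begin{enumerate}[label=(\alph*)]
\item All solutions of the scheme, for every step-size, are given by \textbf{one
explicit symmetric function of the two positions}. This yields the Jacobian at once.
\item A map satisfying $\Phi\circ\Phi=\Id$ on each ball of a family is
\textbf{injective on the union} of these balls. Hence the change of variables can
be made on the union, whatever the radii.
\end{enumerate}

The statement itself needs one clarification. \citet{noble} use that their
numerical map has unit Jacobian, but do not list this among their assumptions. Read
without it, the theorem is false. We therefore make the condition explicit, in a
form which we prove cannot be weakened.

Sections~\ref{sec:setting} and~\ref{sec:algo} recall the framework and the
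algorithm, and give the counterexample. Our results are stated in
Section~\ref{sec:results} and compared with earlier work in
Section~\ref{sec:related}. Complete proofs are in the appendix.

\paragraph{Notation.} We write $D\Psi$ for the Jacobian matrix of $\Psi$ and
$\Leb$ for the Lebesgue measure. On $\R^d\times\R^d$, we set $s(x,p)=(x,-p)$ and
$\sigma(x,y)=(y,x)$, and $\partial_1,\partial_2$ denote the gradients in the first
and second argument. For a positive-definite matrix $A$, $\|v\|_A^2=v^\top Av$. In
a product of Markov kernels, the leftmost factor is the first move.

\section{Setting and Background}\label{sec:setting}

The target is the probability measure $\dd\pi(x)\propto\exp[-V(x)]\,\dd x$ on
$\M$, where $V\in\rC^2(\M,\R)$. The set $\M$ carries a Riemannian metric $\met$,
and \citet{noble} make the following assumptions.

\begin{assumption}\label{a:set}
The set $\M\subset\R^d$ is open, convex and bounded.
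\end{assumption}
\begin{assumption}\label{a:metric}
$\met$ is the Hessian of an $\alpha$-regular, $\nu$-self-concordant barrier $\phi$
on $\M$.
\end{assumption}

An $\alpha$-regular function is $\rC^4$ by definition. From \Aref{a:set} and
\Aref{a:metric} we retain only that $\M$ is open and that $\met$ is a $\rC^2$
field of symmetric positive-definite matrices.

\paragraph{Extended target.} On $\TM=\M\times\R^d$, let $H=H_1+H_2$, where
\[
H_1(x)=V(x)+\tfrac12\log\det\met(x),\qquad H_2(x,p)=\tfrac12\|p\|^2_{\met(x)^{-1}},
\]
and let $\dd\bpi(z)=\bar Z^{-1}\exp[-H(z)]\,\dd z$ be the associated probability
measure. Under $\bpi$, the position $x$ has law $\pi$, and given $x$ the momentum
has law $\mathrm{N}(0,\met(x))$. A Markov kernel $\kP$ is called \emph{reversible}
if the measure $\bpi(\dd z)\kP(z,\dd z')$ is symmetric in $(z,z')$.

\section{The n-BHMC algorithm}\label{sec:algo}

We fix a step-size $h>0$ and a refresh rate $\beta\in(0,1]$.

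\subsection{Hamiltonian integrators}

\paragraph{Explicit integrator.} A half-step for $H_1$ followed by momentum
reversal is the map
\[
\tau(x,p)=\bigl(x,\,-p+\tfrac h2\nabla H_1(x)\bigr),
\]
written $s\circ\mathrm{S}_{h/2}$ in \citet{noble}. For fixed $x$ it is a point
reflection in $p$, so $\tau$ is an involution of $\TM$ which preserves $\Leb$.

\paragraph{Implicit integrator.} Momentum reversal followed by a St\"ormer--Verlet
step for $H_2$ defines a set-valued map $\Fh$. Namely, for $(x,p),(y,p')\in\TM$,
we have $(y,p')\in\Fh(x,p)$ if, for some $q\in\R^d$,
\begin{equation}\label{eq:sv}
p=-q-\tfrac h2\partial_1H_2(x,q),\qquad
y-x=\tfrac h2\bigl[\met(x)^{-1}+\met(y)^{-1}\bigr]q,\qquad
p'=q-\tfrac h2\partial_1H_2(y,q).
\end{equation}

\paragraph{Numerical integrator.} The algorithm replaces $\Fh$ by a single-valued
map $\Phi_h:\dom\subset\TM\to\TM$. For $z=(x,p)$, let
$\|(v,q)\|_z=\|v\|_{\met(x)}+\|q\|_{\met(x)^{-1}}$ and
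$\sB(z,r)=\{w\in\TM:\|w-z\|_z<r\}$, and set
$r^\star(x)=\min(\|\met(x)\|_2^{-1/2},\|\met(x)^{-1}\|_2^{-1/2})$. The last
assumption of \citet{noble} is as follows.

\begin{assumption}\label{a:phi}
There are $\lambda\in(0,1)$ and $h_\star:\TM\to(0,\infty)$ such that, whenever
$z=(x,p)$ satisfies $h<h_\star(z)$, the ball $\sB(z,\lambda r^\star(x))$ lies in
$\dom$, and on this ball $\Phi_h$ is $\rC^1$ and $\Phi_h\circ\Phi_h=\Id$.
\end{assumption}

Let $\sU$ be the union of these balls. Then
\begin{equation}\label{eq:U}
\sU\text{ is open},\qquad\Phi_h\in\rC^1(\sU,\TM),\qquad
\Phi_h\circ\Phi_h=\Id\text{ on }\sU .
\end{equation}
The step-size test involves the sets
\[
\sA_h=\bigl\{z\in\TM:\ h<\inf\nolimits_{\sB(z,1)}h_\star\bigr\}\subset\sU,
\qquad\sD=\{z\in\sA_h:\ \Phi_h(z)\in\sA_h\}.
\]
Both are Borel.\footnote{For any $c$, the set $\{z:\inf_{\sB(z,1)}h_\star<c\}$ is
the union of the open sets $\{z:\|w-z\|_z<1\}$ over those $w$ with $h_\star(w)<c$.
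So $\sA_h$ is Borel, and so is $\sD$ because $\Phi_h$ is continuous on $\sU$.}

\subsection{Steps of the algorithm}

One iteration of \citet[Algorithm 3]{noble}, the algorithm to which their theorem
applies, updates the state $z=(x,p)$ in five steps.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item Replace $p$ by $\sqrt{1-\beta}\,p+\sqrt\beta\,G$, with a fresh
$G\sim\mathrm{N}(0,\met(x))$.
\item Propose $\iota(z)$, where $\iota(z)=(\tau\circ\Phi_h\circ\tau)(z)$ if
$\tau(z)\in\sD$, and $\iota(z)=z$ otherwise.
\item Move to $\iota(z)$ with probability $\min(1,\exp[H(z)-H(\iota(z))])$, and
stay at $z$ otherwise.
\item Apply $s$.
\item Repeat Step 1.
\end{enumerate}
Let $\kQ_0$, $\kK$ and $\kQ_s$ be the kernels of Step 1, Steps 2--3 and Step 4.
The kernel of the chain is $\kQ=\kQ_0\kK\kQ_s\kQ_0$.

\subsection{About the Jacobian of the numerical map}\label{sec:counter}

\citet[Appendix I.3]{noble} substitute $z\mapsto\Phi_h(z)$ in an integral without
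a Jacobian factor. However, a $\rC^1$ involution need only satisfy
$\det D\Phi_h(\Phi_h(z))\det D\Phi_h(z)=1$. A one-dimensional example shows that
\Aref{a:set}, \Aref{a:metric} and \Aref{a:phi} alone do not make $\bpi$ invariant.

Take $\M=(-1,1)$, $V=0$ and the logarithmic barrier $\phi(x)=-\log(1-x^2)$, so
that $\met$ is even. The map $R(x,p)=(-x,e^xp)$ is a smooth involution of $\TM$.
Hence $\Phi_h=\tau\circ R\circ\tau$ satisfies \Aref{a:phi} with any constant
$h_\star>h$, and then $\sD=\TM$ and $\iota=R$. We have
\[
H(R(x,p))-H(x,p)=(e^{2x}-1)\,p^2/(2\met(x)).
\]
So a negative position always changes sign, while a positive one keeps its sign
with positive probability. Started from $\bpi$, the position after one iteration
is positive with probability greater than $1/2=\pi((0,1))$. Thus
$\bpi\kQ\neq\bpi$, for all $h$ and $\beta$.

Such a map is clearly not intended. \citet{noble} introduce $\Phi_h$ as a solver
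for \eqref{eq:sv}, and they present \Aref{a:phi} as strengthening a statement which
includes a unit Jacobian. We allow either reading.

\begin{assumption}\label{a:vol}
At least one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\Phi_h(z)\in\Fh(z)$ for all $z\in\sU$;
\item $|\det D\Phi_h|=1$ almost everywhere on $\sD$.
\end{enumerate}
\end{assumption}

\section{Theoretical results}\label{sec:results}

We first describe the solutions of \eqref{eq:sv}, then state the reversibility
theorem, and finally discuss its assumptions.

\subsection{From implicit to numerical integrators}\label{sec:chart}

For $x,y\in\M$, define
\[
L(x,y)=\tfrac1h\,(y-x)^\top\bigl[\met(x)^{-1}+\met(y)^{-1}\bigr]^{-1}(y-x),
\qquad\Psi(x,y)=(x,\partial_1L(x,y)),
\]
and $J=|\det D\Psi|$. The function $L$ is $\rC^2$ and symmetric, and
$\Psi:\M\times\M\to\TM$ is $\rC^1$.

\begin{proposition}\label{prop:chart}
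Assume \Aref{a:set}, \Aref{a:metric}. Then $J\circ\sigma=J$, and
\begin{equation}\label{eq:chart}
(y,p')\in\Fh(x,p)\quad\Longleftrightarrow\quad
(x,p)=\Psi(x,y)\ \text{ and }\ (y,p')=\Psi(y,x).
\end{equation}
If moreover \Aref{a:phi} and \Aref{a:vol}\textup{-(a)} hold, then
$|\det D\Phi_h|=1$ on $\sU$.
\end{proposition}

The proof, in Appendix~\ref{app:chart}, recognizes the three equations
\eqref{eq:sv} as the three partial derivatives of one function. We never need to
invert $\Psi$, so the number of solutions of \eqref{eq:sv} and the size of $h$
play no role.

\subsection{Reversibility results}\label{sec:rev}

The following is Theorem 3 of \citet{noble}, with its Jacobian condition written out.

\begin{theorem}\label{thm:main}
Assume \Aref{a:set}, \Aref{a:metric}, \Aref{a:phi}, \Aref{a:vol}. Then, for every
bounded Borel $f:\TM\times\TM\to\R$,
\begin{equation}\label{eq:rev}
\int f(z,z')\,\bpi(\dd z)\kQ(z,\dd z')=\int f(s(z'),s(z))\,\bpi(\dd z)\kQ(z,\dd z').
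\end{equation}
Consequently $\bpi\kQ=\bpi$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By \eqref{eq:U}, $\Phi_h$ is injective on
$\sU$, so a single change of variables shows that the involution $\iota$ preserves
volume. This makes $\kK$ reversible, and $\kQ$ is the reversible kernel
$\kQ_0\kK\kQ_0$ followed by $s$.

\paragraph{Comparison with the proof of \citet{noble}.} Their Appendix I shows that
$r^\star$ is bounded and Lipschitz, extracts a finite cover by balls, and turns it
into a partition. It then compares local norms to carry the step-size condition to
the centre of each ball, and matches the images of the pieces. All of this is
replaced by \eqref{eq:U}. Their unit Jacobian for the exact scheme comes from
Appendix G, where branches are built for small $h$ by contraction estimates and
the implicit function theorem. Proposition~\ref{prop:chart} does not recover the
existence of these branches, but reversibility does not require it.

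\subsection{Sharpness and extension}\label{sec:sharp}

The next two results are not used for Theorem~\ref{thm:main}, and are proved in
Appendix~\ref{app:sharp}. The first shows that \Aref{a:vol} loses no generality.

\begin{proposition}\label{prop:nec}
Assume \Aref{a:set}, \Aref{a:metric}, \Aref{a:phi}. If, for some $\beta\in(0,1)$,
\eqref{eq:rev} holds for all continuous $f$ with compact support, then
\Aref{a:vol}\textup{-(b)} holds.
\end{proposition}

The original theorem is stated for every $\beta\in(0,1]$. Hence
Theorem~\ref{thm:main} covers \emph{all} numerical maps for which that statement
is true. The second result shows that \Aref{a:phi} can be dropped for an exact
solver, once the involution is checked directly. The chain in question is
\citet[Algorithm 1]{noble} with tolerance zero.

\begin{proposition}\label{prop:borel}
Assume \Aref{a:set}, \Aref{a:metric}. Let $\Phi_h$ be a Borel map on a Borel set
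$\dom$, with $\Phi_h(z)\in\Fh(z)$ for all $z\in\dom$. In Step 2, replace $\sD$ by
\[
\sD'=\{z\in\dom:\ \Phi_h(z)\in\dom,\ \Phi_h(\Phi_h(z))=z\}.
\]
Then the conclusion of Theorem~\ref{thm:main} holds.
\end{proposition}

\section{Related work}\label{sec:related}

\paragraph{Enforcing reversibility.} Checking the reverse move is due to
\citet{zappa}. \citet{lrs} bring the check to Hamiltonian Monte Carlo, and we
borrow their device of extending the checked map by the identity. They prove that
the checked set is open, by studying its path components, before changing
variables. Besides \citet{noble}, the closest work is that of \citet{lss}, who
treat general non-separable Hamiltonians and state the unit Jacobian condition
explicitly (their Assumption 1). Their solvers are continuous on an open set and
return non-degenerate solutions. Their argument goes through the implicit function
theorem, the symplecticity of the scheme and an analysis of the checked set (their
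Lemma 1, Proposition 2 and Lemma 6). We need none of these three steps, and
Proposition~\ref{prop:borel} assumes neither continuity nor non-degeneracy. In
exchange, our formula for $L$ uses that $H_2$ is quadratic in $p$.

\paragraph{Describing a move by its endpoints.} The function $L$ is a generating
function, or discrete Lagrangian, a classical tool of geometric integration
\citep{marsden,hairer}. That the two positions determine the momenta in
\eqref{eq:sv} is used by \citet[Appendix G]{noble} and \citet[Lemma 3]{lss}, in
both cases for uniqueness statements. For random walks on level sets, \citet{zappa}
cancel the forward and backward Jacobians as determinants of transposed matrices;
see also \citet{lsz}. The identity $J\circ\sigma=J$ is the analogue of that
cancellation.

\paragraph{Involutive Metropolis--Hastings.} The reversibility of a Metropolized
involution goes back to \citet{tierney}. \citet{andrieu} develop it into a general
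framework, which includes reversibility up to momentum reversal. Parts (ii) and
(iii) of Appendix~\ref{app:main} are these standard arguments, written out in full.

\section{Discussion}

The reversibility of n-BHMC rests on the symmetry of $L$ and on the involution
property of $\Phi_h$, and does not depend on self-concordance. Like the original
theorem, our results concern an exact involution. They do not quantify the bias
caused by a positive tolerance or by a truncated fixed-point iteration. The example
of Section~\ref{sec:counter} shows that such an analysis would have to control the
Jacobian of the solver as well as its involution error.

\appendix

\section*{Organisation of the supplementary}

Appendix~\ref{app:facts} recalls two standard facts. Appendices~\ref{app:chart}
and~\ref{app:main} contain the whole proof of Theorem~\ref{thm:main}; under
\Aref{a:vol}-(b), Appendix~\ref{app:chart} can be skipped. The two complementary
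results are proved in Appendix~\ref{app:sharp}.

\section{Useful facts}\label{app:facts}

\paragraph{Change of variables.} Let $\sO\subset\R^n$ be open and let
$\psi\in\rC^1(\sO,\R^n)$ be injective on a Borel set $\sE\subset\sO$. Then
\citep[263D]{fremlin}
\begin{equation}\label{eq:cv}
\Leb(\psi(\sE))=\int_\sE|\det D\psi(z)|\,\dd z .
\end{equation}
Theorem~\ref{thm:main} uses only the usual case, where $\psi$ is injective on all
of $\sO$ \citep[Theorem 7.26]{rudin}.

\paragraph{Products of reversible kernels.} A kernel $\kP$ is reversible if and
only if $\int u\,\kP v\,\dd\bpi$ is symmetric in the bounded Borel functions $u$
and $v$. If $\kP_1$ is reversible, then for any kernel $\kP_2$,
\begin{equation}\label{eq:pal}
\int u\,(\kP_1\kP_2\kP_1v)\,\dd\bpi=\int(\kP_1u)\,\kP_2(\kP_1v)\,\dd\bpi .
\end{equation}
Hence $\kP_1\kP_2\kP_1$ is reversible when $\kP_1$ and $\kP_2$ both are.

\section{Proofs of Section~\ref{sec:chart}}\label{app:chart}

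\begin{proof}[Proof of Proposition~\ref{prop:chart}]
Let $W(x,y,q)=\langle q,y-x\rangle-\frac h2[H_2(x,q)+H_2(y,q)]$. The equations
\eqref{eq:sv} read
\[
p=\partial_xW,\qquad 0=\partial_qW,\qquad p'=\partial_yW .
\]
The middle one is linear in $q$, with unique solution
$q(x,y)=\frac2h[\met(x)^{-1}+\met(y)^{-1}]^{-1}(y-x)$, and substitution gives
$W(x,y,q(x,y))=L(x,y)$. Since $\partial_qW$ vanishes at this point, the chain rule
turns the other two equations into $p=\partial_1L(x,y)$ and $p'=\partial_2L(x,y)$.
By symmetry of $L$, $\partial_2L(x,y)=\partial_1L(y,x)$, which proves
\eqref{eq:chart}.

The matrix $D\Psi$ is block triangular, and its diagonal blocks are the identity
and $N=(\partial^2L/\partial x_i\partial y_j)_{i,j}$. As $L$ is symmetric and
$\rC^2$, we have $N(y,x)=N(x,y)^\top$. Hence $J\circ\sigma=J$.

Now assume \Aref{a:phi} and \Aref{a:vol}-(a). For $z\in\sU$, let $\theta(z)=(x,y)$,
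where $x$ and $y$ are the positions of $z$ and $\Phi_h(z)$. The map $\theta$ is
$\rC^1$, and \eqref{eq:chart} says that $\Psi\circ\theta=\Id$ and
$\Psi\circ\sigma\circ\theta=\Phi_h$ on $\sU$. Therefore
\[
|\det D\Phi_h|=(J\circ\sigma\circ\theta)\,|\det D\theta|
=(J\circ\theta)\,|\det D\theta|=|\det D(\Psi\circ\theta)|=1.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:rev}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:chart}, \Aref{a:vol}-(b) holds in either case.

\medskip\noindent
\emph{(i) $\iota$ is a volume-preserving involution.} If $z\in\sD$, then
$\Phi_h(z)\in\sA_h$ and $\Phi_h(\Phi_h(z))=z\in\sA_h$, so $\Phi_h(z)\in\sD$. Thus
$\Phi_h$ is an involution of $\sD$. By \eqref{eq:U}, it is $\rC^1$ and injective on
the open set $\sU\supset\sD$. So \eqref{eq:cv} and \Aref{a:vol}-(b) give
$\Leb(\Phi_h(\sE))=\Leb(\sE)$ for every Borel $\sE\subset\sD$. The map equal to
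$\Phi_h$ on $\sD$ and to the identity elsewhere is therefore a Borel involution of
$\TM$ which preserves $\Leb$. The same holds for its conjugate by $\tau$, which is
$\iota$.

\medskip\noindent
\emph{(ii) $\kK$ is reversible.} Let $m=\min(e^{-H},e^{-H\circ\iota})$, so that
$m\circ\iota=m$. The acceptance probability in Step 3 is $me^{H}$. Hence
\begin{equation}\label{eq:K}
\bar Z\int f(z,z')\,\bpi(\dd z)\kK(z,\dd z')
=\int f(z,\iota(z))\,m(z)\,\dd z+\int f(z,z)\,\bigl[e^{-H(z)}-m(z)\bigr]\dd z .
\end{equation}
By (i), the substitution $z\mapsto\iota(z)$ turns the first term on the right into
$\int f(\iota(z),z)\,m(z)\,\dd z$. So \eqref{eq:K} is unchanged when the arguments
of $f$ are exchanged.

\medskip\noindent
\emph{(iii) Conclusion.} Start Step 1 from $\bpi$ and condition on $x$. The momenta
before and after this step form a centred Gaussian pair, with both covariances
equal to $\met(x)$ and with symmetric cross-covariance $\sqrt{1-\beta}\,\met(x)$.
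The pair is exchangeable, so $\kQ_0$ is reversible. By (ii) and \eqref{eq:pal}, so
is $\kP=\kQ_0\kK\kQ_0$. Since $G$ and $-G$ have the same law,
$\kQ_s\kQ_0=\kQ_0\kQ_s$, and thus $\kQ=\kP\kQ_s$. The two sides of \eqref{eq:rev}
are therefore
\begin{equation}\label{eq:sides}
\int f(z,s(z'))\,\bpi(\dd z)\kP(z,\dd z')\qquad\text{and}\qquad
\int f(z',s(z))\,\bpi(\dd z)\kP(z,\dd z'),
\end{equation}
which agree because $\kP$ is reversible. Finally
$\bpi\kQ=\bpi\kP\kQ_s=\bpi\kQ_s=\bpi$, as $H$ is even in $p$.
\end{proof}

\section{Proofs of Section~\ref{sec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
In Appendix~\ref{app:main}, \Aref{a:vol} enters only through the preservation of
volume. Without it, $\iota$ is still a Borel involution, $\kQ_0$ is reversible, and
the formulas \eqref{eq:K} and \eqref{eq:sides} are valid. Continuous functions with
compact support determine finite measures, so the hypothesis and \eqref{eq:sides}
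show that $\kP$ is reversible. By \eqref{eq:pal},
$\int(\kQ_0u)\,\kK(\kQ_0v)\,\dd\bpi$ is then symmetric in the bounded Borel
functions $u$ and $v$, which may be complex-valued by bilinearity.

Let $\rho=\sqrt{1-\beta}>0$, let $\xi\in\R^d$, and let $\chi$ be continuous with
compact support in $\M$. The bounded function
\[
u(x,p)=\chi(x)\exp\bigl[\mathrm{i}\langle\xi,p\rangle/\rho
+\beta\|\xi\|_{\met(x)}^2/(2\rho^2)\bigr]
\]
satisfies $\kQ_0u(x,p)=\chi(x)e^{\mathrm{i}\langle\xi,p\rangle}$. By uniqueness of
Fourier transforms, tensor products of functions of this last form determine finite
measures on $\TM\times\TM$. Hence $\kK$ is reversible.

Taking $f(z,z')=u(z)$ and then $f(z,z')=u(z')$ in \eqref{eq:K}, we get
$\int u\,m\,\dd z=\int(u\circ\iota)\,m\,\dd z$ for bounded Borel $u$. This extends
to all Borel $u\geq0$ by monotone convergence. Since $m\circ\iota=m>0$, the choice
$u=\mathbf{1}_\sE/m$ shows that $\iota$ preserves $\Leb$. Conjugating by $\tau$ and
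using \eqref{eq:cv}, we obtain
$\int_\sE|\det D\Phi_h|\,\dd z=\Leb(\Phi_h(\sE))=\Leb(\sE)$ for every Borel
$\sE\subset\sD$. This gives \Aref{a:vol}-(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:borel}]
The set $\sD'$ is Borel, and $\Phi_h$ is an involution of $\sD'$. Define the Borel
map $\theta$ on $\sD'$ as in Appendix~\ref{app:chart}. Then
$\theta\circ\Phi_h=\sigma\circ\theta$, and $\Psi\circ\theta=\Id$ by
\eqref{eq:chart}. For every Borel $\sE\subset\sD'$, the set
\[
\theta(\sE)=\{w\in\M\times\M:\ \Psi(w)\in\sE,\ \theta(\Psi(w))=w\}
\]
is Borel, and $\Psi$ maps it injectively onto $\sE$. The same applies to the Borel
set $\Phi_h(\sE)=\sD'\cap\Phi_h^{-1}(\sE)$. By \eqref{eq:cv} and $J\circ\sigma=J$,
\[
\Leb(\Phi_h(\sE))=\int_{\sigma(\theta(\sE))}J(w)\,\dd w
=\int_{\theta(\sE)}J(w)\,\dd w=\Leb(\sE).
\]
So $\iota$ is again a Borel involution which preserves $\Leb$, and parts (ii) and
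(iii) of Appendix~\ref{app:main} apply unchanged.
\end{proof}

\end{document}
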